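# Protected Reservoir Sampling: The Loewner Curve Gains a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir summarizes a weighted stream by at most $m$ reweighted items, and an evicted item never returns. We require that it keep $d$ linear statistics exact, and we measure its error on all other responses at once. Offline, Wang and Li showed that the optimal Loewner factor on long inputs is $1/M$, where $M=m-d$. We prove that their curve does not survive in a stream, and we determine what replaces it. When the stream may react to evictions, the optimal factor is $\Theta(\min\{1,\log(4m/M)/M\})$ for all $m>d$. It equals $(2+o(1))\log(m/M)/M$ when $1\ll\log(m/M)\ll M$. The lower bound holds on every realization, so bias does not help, and its order persists for signed weights. The matching sampler stores only its reservoir, and its guarantee does not depend on the length of the stream. For conditionally unbiased samplers, the offline curve fails even without adaptivity. For every $M$ and all large $d$ there is one stream, known in advance, on which every such sampler has factor close to one, the factor of a single draw.

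## 1 Introduction

Sparse summaries are often built while the data arrive. Key-value caches, replay buffers and traffic monitors must discard an item before they see the next one. If only the total weight has to be preserved, this restriction can be free: VarOpt matches the best offline design for the average variance of subset sums (Chao, 1982; Cohen et al., 2011). Further statistics can be kept exact by applying Carathéodory's theorem after each arrival (Bělík et al., 2025). We study the error that this leaves on unprotected responses.

**The offline benchmark.** Let $p$ be a positive probability vector on $k$ items, let $A$ encode $d\le k-2$ effective statistics, and let $d<m\le k$. Wang and Li (2026, Theorem 1) construct an unbiased $m$-sparse probability vector $Q$ with $AQ=Ap$ and

$$\operatorname{Cov}(Q)\preceq \frac{k-m}{(m-d)(k-d-1)}\,C_{p\mid A}.$$

Here $g^\top C_{p\mid A}\,g$ is the variance of $g$ under $p$ after regression on the protected statistics. They prove that the coefficient is sharp. Its supremum over $k$ is $1/M$, where $M=m-d$ counts the spare slots. So $M$ spare slots buy the same accuracy however large $d$ is. Their construction starts from the whole vector $p$. *Can it be carried out with only $m$ items in hand?*

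**Answer.** It cannot. When $1\ll\log(m/M)\ll M$, the optimal factor against adaptive streams is

$$(2+o(1))\,\frac{\log(m/M)}{M}.$$

An item of negligible weight can unlock a new way to reweight the heavy items already stored. To make room, the reservoir must move along unlocked directions until something is evicted, and it can postpone only $M-1$ such decisions. The stream can thereby drain about $\log(m/M)$ units of entropy from the weights, at a relative error of $2/M$ per unit.

**Contributions.**

1. **The online curve (Theorem 1).** We determine the optimal factor within absolute constants for all $m>d$, and with the sharp constant in two regimes. The new ingredient in the upper bound is an eviction step whose covariance is paid for by a potential of the individual weights (Lemma 2).
2. **Bias and signed weights do not remove the logarithm (Theorem 2).** The lower bounds hold on every realization, with unlimited computation and known responses.
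3. **Collapse on a fixed stream (Theorem 3).** For conditionally unbiased samplers, no factor below one can depend on $M$ alone, even if the stream is announced beforehand.

## 2 Problem, comparator, and hard streams

Write $\Delta_n$ for the probability simplex and $\Delta_n^\circ$ for its relative interior. Vector norms are Euclidean and logarithms are natural.

A *stream* is a finite sequence of items with weights $p_t>0$, summing to one, and features $a_t\in\mathbb R^d$. Append the coordinate $1-\mathbf 1^\top a_t$ to obtain $\hat a_t\in\mathbb R^{d+1}$. Every vector with coordinate sum one arises in this way. A *protected reservoir* with $m=d+M$ slots, $M\ge1$, starts from $Q^0=0$. After item $t$ it holds a vector $Q^t$ such that

- **(R1)** $|\operatorname{supp}Q^t|\le m$ and $\operatorname{supp}Q^t\subseteq\operatorname{supp}Q^{t-1}\cup\{t\}$;
- **(R2)** $\sum_{i\le t}Q^t_i\hat a_i=\sum_{i\le t}p_i\hat a_i$.

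It is a *sampler* if also

- **(R3)** $Q^t\ge0$;
- **(R4)** given the past and item $t$, the mean of $Q^t$ is $Q^{t-1}+p_te_t$.

Condition (R4) says that each update is unbiased, as it is for VarOpt. We write $Q$ for the final vector. Running time and auxiliary memory are unrestricted.

**The comparator.** Each item carries a bounded response $g_t$. In an *adaptive* stream, the triple $(p_t,a_t,g_t)$ may depend on $Q^1,\dots,Q^{t-1}$, and the length is bounded. Let $\gamma(m,d)$ be the infimum of the $c$ for which some sampler, not shown the responses, satisfies

$$\mathbb E\big(g^\top(Q-p)\big)^2\le c\;\mathbb E\sum_tp_tg_t^2 \tag{1}$$

on every adaptive stream.

**Proposition 1 (What the factor measures).** *On a fixed stream, (1) holds for all $g$ if and only if $\operatorname{Cov}(Q)\preceq c\,C_{p\mid A}$, where $A$ has columns $a_t$. Moreover, $1/M\le\gamma(m,d)\le4$.*

*Proof.* By (R2), subtracting an affine function of $a_t$ from $g_t$ leaves the left side of (1) unchanged. Minimizing the right side over these functions gives $c\,g^\top C_{p\mid A}g$. The converse follows from $C_{p\mid A}\preceq\operatorname{diag}(p)$. Sharpness of the offline curve now gives $\gamma\ge1/M$.

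Samplers exist by Section 3.2. For any of them, Jensen's inequality gives $(g^\top(Q-p))^2\le2\sum_t(Q_t+p_t)g_t^2$, and (R4) gives $\mathbb E\sum_tQ_tg_t^2=\mathbb E\sum_tp_tg_t^2$. ∎

For lower bounds we use vector responses $x_t$ and the ratio

$$\operatorname{err}=\frac{\|\sum_t(Q_t-p_t)x_t\|^2}{\sum_tp_t\|x_t\|^2}.$$

Its denominator is deterministic in all our streams. If every sampler has $\mathbb E\operatorname{err}\ge c$, then summing (1) over coordinates gives $\gamma\ge c$.

**The form of the hard streams.** They begin with $d+1$ *basis items*, with $\hat a_i=e_i$. By (R2), the reservoir first stores these with their true weights. The first $n$ are the *main items*, and only they have nonzero responses. A basis item whose coordinate is not used again is an *anchor*, and it occupies a slot permanently. An adaptive stream finishes by sending its unused weight as a copy of an anchor. This leaves the equations (R2) for all other items unchanged.

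## 3 The online Loewner curve

Put $\Lambda=\min\{1,\log(4m/M)/M\}$.

**Theorem 1 (Online protected curve).**

(a) *There is an absolute $c_0>0$ such that $c_0\Lambda\le\gamma(m,d)\le4\Lambda$ for all $m>d\ge0$.*

(b) *If $m/M\to\infty$ and $\log(m/M)=o(M)$, then $\gamma(m,d)=(2+o(1))\log(m/M)/M$.*

(c) *If $m\to\infty$ and $d=o(m)$, then $\gamma(m,d)=(1+o(1))/M$.*

In particular, a small constant factor requires $\Omega(\log d)$ spare slots. Offline, a constant number suffices.

### 3.1 Comparison with the closest results

| Result | Model | Kept exact | Guarantee |
|---|---|---|---|
| Wang and Li (2026) | offline | mass and $d$ statistics | Loewner factor $1/M$, sharp on long inputs |
| Cohen et al. (2011) | reservoir | mass | optimal average variance of subset sums |
| Bělík et al. (2025) | deterministic streaming | prescribed moments | positive weights, local stability |
| **This paper** | reservoir, adaptive streams | mass and $d$ statistics | factor $\Theta(\Lambda)$ for all responses, optimal |

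To our knowledge, the best lower bound previously available for protected reservoirs was the offline value $1/M$.

### 3.2 How the curve is attained

The offline analysis charges $1/r^2$ to a step taken with $r$ free dimensions, and it meets each $r$ at most once. A reservoir faces $r=M$ again at every arrival. We therefore need a step whose cost telescopes.

Fix $\alpha,\beta>0$ with $\alpha(m+1)+\beta<M$. Put $\rho(u)=\alpha+\beta u$ and $u_*=(1-\alpha)/\beta$. On $[0,u_*]$, define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=2/\rho$. For $u\ge u_*$ set $\psi(u)=cu$, where

$$c=\frac{\psi(u_*)}{u_*}=\frac2\beta\Big(\frac{\log(1/\alpha)}{1-\alpha}-1\Big)\le\frac2\beta\log\frac1\alpha. \tag{2}$$

Then $\psi$ is continuous and $0\le\psi(u)\le cu$.

**Lemma 2 (Eviction step).** *Let $q\in\Delta_{m+1}^\circ$, and let $E\subseteq\ker\mathbf 1^\top$ have dimension at least $M$. There is a finitely supported random $Z\in(q+E)\cap\Delta_{m+1}$, always with a zero coordinate, such that*

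$$\mathbb EZ=q,\qquad\operatorname{Cov}(Z)\preceq\operatorname{diag}\big(\mathbb E\psi(Z_i)-\psi(q_i)\big).$$

*Proof.* Let $\mathcal B$ be the compact set of points of $(q+E)\cap\Delta_{m+1}$ that have a zero coordinate. We must show that the convex hull of the pairs

$$\Big(z-q,\ (z-q)(z-q)^\top-\operatorname{diag}(\psi(z_i)-\psi(q_i))\Big),\qquad z\in\mathcal B,$$

meets the cone $\{0\}\times\{Y:Y\preceq0\}$. If it does not, strict separation gives a vector $\ell$ and a matrix $H\succeq0$ such that

$$F(z)=\ell^\top(z-q)+(z-q)^\top H(z-q)-\sum_iH_{ii}\big(\psi(z_i)-\psi(q_i)\big)$$

is positive on $\mathcal B$. By compactness we may take $H\succ0$. Since $F(q)=0$, a minimizer $z$ of $F$ on $(q+E)\cap\Delta_{m+1}$ has positive coordinates.

Let $J=\{i:z_i<u_*\}$, and let $E_J$ consist of the vectors of $E$ supported on $J$. Put $D=\operatorname{diag}(H_{ii}/\rho(z_i))_{i\in J}$. The second-order condition at $z$ gives $v^\top Hv\ge v^\top Dv$ on $E_J$. Hence the positive definite matrix $D^{-1/2}H_{JJ}D^{-1/2}$ has trace at least $\dim E_J$. This trace is $\sum_{i\in J}\rho(z_i)$, and $\rho(z_i)\ge1$ outside $J$. Therefore

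$$M\le\dim E_J+|J^c|\le\sum_i\rho(z_i)=\alpha(m+1)+\beta<M,$$

a contradiction. ∎

*Proof of the upper bounds in Theorem 1.* Insert each new item with its weight. If $m+1$ items are present, divide their weights by their sum $W_t=\sum_{i\le t}p_i$. Apply Lemma 2 with $E$ the kernel of the $d+1$ equations (R2), and scale back. This defines a sampler. Put

$$D_t=\sum_{i\le t}g_i(Q^t_i-p_i),\qquad\Phi_t=\sum_{i\le t}g_i^2\,W_t^2\,\psi(Q_i^t/W_t).$$

The function $W\mapsto W^2\psi(y/W)$ is nondecreasing, because $2\psi(u)\ge u\psi'(u)$ for $u\ne u_*$. Below $u_*$ this follows from the concavity of $\psi'$, and above $u_*$ it is immediate. So an insertion preserves $D_t$ and does not decrease $\Phi_t$. By Lemma 2, an eviction does not increase $D_t^2-\Phi_t$ in conditional expectation. At the end $W_t=1$, and thus

$$\mathbb E\big(g^\top(Q-p)\big)^2\le\mathbb E\sum_ig_i^2\psi(Q_i)\le c\,\mathbb E\sum_ig_i^2Q_i=c\,\mathbb E\sum_ig_i^2p_i.$$

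For $0<\theta<1$, take $\alpha=\theta M/(m+1)$ and let $\beta\uparrow(1-\theta)M$ in (2). This gives

$$\gamma(m,d)\le\frac{2}{(1-\theta)M}\log\frac{m+1}{\theta M}.$$

The choice $\theta=1/2$, together with Proposition 1, proves the upper bound in (a). The choice $\theta=1/\log(m/M)$ proves it in (b). For (c), put $\delta=\sqrt{(d+1)/(m+1)}$ and $\alpha=1-\delta$, and let $\beta\uparrow(m+1)\delta(1-\delta)$. The equality in (2) gives $c=(1+O(\delta))/m$. ∎

The lower bound in (c) is Proposition 1. Those in (a) and (b) follow from the next theorem.

## 4 Bias and signed weights do not remove the logarithm

**Theorem 2 (The curve bounds every protected reservoir).**

(a) *For all $m>d$ there is an adaptive stream on which every protected reservoir, with weights of any sign, has $\operatorname{err}\ge c_0\Lambda$ on every realization.*

(b) *In the regime of Theorem 1(b), there are adaptive streams on which every nonnegative protected reservoir has $\operatorname{err}\ge(2-o(1))\log(m/M)/M$ on every realization.*

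*The streams observe only which items are evicted. The nonzero responses are fixed in advance.*

Against a deterministic reservoir, each of these is an ordinary fixed stream. Part (a) is proved in Appendix B. We prove (b) here, by a method that also serves in Section 5.

A *population* consists of $p^0\in\Delta_n^\circ$ and responses $X=[x_1,\dots,x_n]$. Write

$$f(q)=\|X(q-p^0)\|^2,\qquad V=\sum_ip_i^0\|x_i\|^2.$$

A smooth function $U$ on $\Delta_n^\circ$ is a *barrier of index $r$* if two conditions hold:

- the set $\mathcal R=\{q\in\Delta_n^\circ:U(q)\ge f(q)\}$ is compact;
- at each point of $\mathcal R$, the Hessian of $U$ is positive definite on some $r$-dimensional subspace of $\ker\mathbf 1^\top$.

*Obstacle 1: the stream must steer the reservoir through many small steps with few statistics.* We do this with $M$ coordinates that can be reused indefinitely.

**Proposition 3 (Adaptive forcing).** *Let $U$ be a barrier of index $M+1$, let $d\ge n+M$, and let $\varepsilon>0$. On some adaptive stream, every nonnegative protected reservoir has $\operatorname{err}\ge U(p^0)/V-\varepsilon$ on every realization.*

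*Proof.* We may assume $U(p^0)>0$, so that $p^0\in\mathcal R$. Give the main items weights $\pi p^0$, with $\pi<1$ close to one. Call the next $M$ coordinates *registers*, and give their basis items a small weight $\omega$. The remaining basis items are anchors of small weight.

*Releasing a direction.* Suppose that exactly one item of some register is stored, with feature $\hat a$. By (R2), its weight $w$ is the total weight sent to that register. Given $v\in\mathbb R^n$ with $\mathbf 1^\top v=0$, padded by zeros, send an item of weight $w$ and feature $\hat a-\pi v/w$.

The two items must now carry weights $w(1-z)$ and $w(1+z)$ for some $z\in[-1,1]$. Their contribution to the left side of (R2) differs from its value at $z=0$ by $-\pi zv$, and the main items must compensate. Call $v$ *open* while both items are stored. Once either is evicted, $z$ is fixed at $\pm1$ and the register can be used again. By induction, the main weights are $\pi q$, where

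$$q=p^0+\sum_tz_tv_t.$$

While $q$ is positive, the number of stored items is $d+1$ plus the number of open directions. So at most $M-1$ directions are open, and some register is available.

*The strategy.* Let $\bar q$ be the value of $q$ with the open coefficients set to zero. It is determined by the evictions. If $\bar q\notin\mathcal R$, finish the stream. Otherwise release a direction $v$ of small length $h$ such that

$$\nabla U(\bar q)^\top v=0,\qquad\nabla^2U(\bar q)[v,v']=0\ \text{ for all open }v',\qquad\nabla^2U(\bar q)[v,v]\ge2\mu h^2.$$

This imposes at most $M$ linear conditions inside the top $(M+1)$-dimensional eigenspace of the Hessian. By compactness, one $\mu>0$ works throughout $\mathcal R$. All points that arise are within $O(h)$ of $\mathcal R$. For small $h$ they are positive, so no main item is evicted.

*The gain.* Fix any later moment, and put $q_t=p^0+\sum_{s\le t}z_sv_s$ with the coefficients held at that moment. Let $\bar q$ be the point used to choose $v_t$. Then $q_{t-1}-\bar q$ has norm at most $Mh$ and is a combination of the directions that were open at that choice. Taylor expansion at $\bar q$ gives

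$$U(q_t)-U(q_{t-1})\ge\mu z_t^2h^2-O(h^3).$$

All but at most $M$ coefficients are $\pm1$. For small $h$, it follows that

$$U(q_t)\ge U(p^0)+(t/2-M)\mu h^2.$$

Since $U$ is bounded near $\mathcal R$, there are at most $T=O(h^{-2})$ releases. Choose $\omega$ so that the total register weight, at most $M2^T\omega$, is below $(1-\pi)/2$.

At the end $f(\bar q)>U(\bar q)$, and the final $q$ is within $Mh$ of $\bar q$. Hence $f(q)\ge U(p^0)-O(h)$. Finally, $\operatorname{err}=\pi f(q)/V$. ∎

*Obstacle 2: costly directions must remain available wherever the reservoir goes.* A random population has this property as long as the weights are spread out. The next lemma is proved in Appendix A.

**Lemma 4 (Robustly isotropic population).** *Let $0<\delta<1$, and let positive integers $N,s,n$ satisfy $4N/\delta^4\le s\le n$ and $\log(en/s)\le\delta^4N/64$. There are $x_1,\dots,x_n\in\mathbb R^N$ with $\|x_i\|^2\le N$ such that, for every $w\in\Delta_n$ with $\max_iw_i\le1/s$, the matrix $\sum_iw_ix_ix_i^\top$ has at least $(1-\delta)N$ eigenvalues above $1-\delta$.*

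**Lemma 5 (Entropy barrier).** *With uniform $p^0$, this population has a barrier of index $\lceil(1-\delta)N\rceil-1$ with*

$$U(p^0)=2(1-\delta)^2\log\frac{n}{2^{1+1/\delta}s}.$$

*Proof.* Let $Z=\sum_iq_i^{1+\delta}$, and let $H=-\delta^{-1}\log Z$ be the Rényi entropy. Put $H_0=\log(2^{1+1/\delta}s)$. For a small $\tau>0$, set

$$U=f+2(1-\delta)^2(H-H_0)+\tau\sum_i\log(nq_i).$$

The last sum is nonpositive and tends to $-\infty$ at the boundary. So $\mathcal R$ is compact, and $H\ge H_0$ on $\mathcal R$.

Fix $q\in\mathcal R$. Put $\zeta_i=q_i^\delta/Z$ and $w_i=q_i(2-\zeta_i)_+$. Since $\sum_iq_i\zeta_i=1$, we have $\sum_iw_i\ge1$. If $w_i>0$, then $q_i<(2Z)^{1/\delta}$, so $w_i\le2^{1+1/\delta}e^{-H}\le1/s$. Apply Lemma 4 to $w/\sum_iw_i$. It shows that $G=\sum_iw_ix_ix_i^\top$ has at least $(1-\delta)N$ eigenvalues above $1-\delta$.

For $\theta\neq0$ in the corresponding eigenspace, let $v_i=w_ix_i^\top\theta$, so that $Xv=G\theta$. Since $\zeta(2-\zeta)_+\le1$,

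$$\nabla^2H[v,v]\ge-(1+\delta)\sum_i\zeta_iv_i^2/q_i\ge-(1+\delta)\,\theta^\top G\theta.$$

Also $\nabla^2f[v,v]=2\|G\theta\|^2\ge2(1-\delta)\theta^\top G\theta$ and $\sum_iv_i^2/q_i^2\le4nN\|\theta\|^2$. Therefore

$$\nabla^2U[v,v]\ge\big(2\delta^2(1-\delta)^2-4\tau nN\big)\|\theta\|^2,$$

which is positive for small $\tau$. The map $\theta\mapsto v$ is injective on this eigenspace, and the condition $\mathbf 1^\top v=0$ costs at most one dimension. ∎

*Proof of Theorem 2(b).* Fix $\delta$, and take $N=\lceil(M+2)/(1-\delta)\rceil$, $s=\lceil4N/\delta^4\rceil$ and $n=d-M$. In the stated regime $M\to\infty$, the hypotheses of Lemma 4 eventually hold, and $\log(n/s)=\log(m/M)-O_\delta(1)$. Since $V\le N$, Proposition 3 and Lemma 5 give

$$\operatorname{err}\ge\big(2(1-\delta)^3-o(1)\big)\frac{\log(m/M)}M.$$

Now let $\delta\downarrow0$. ∎

**Remark (Uniform weights).** All weights in this construction can be taken to be multiples of one small unit. Split each item into copies of that weight. Merging the copies turns any reservoir for the split stream into one for the original stream. So Theorem 2(b) holds for unweighted streams as well.

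## 5 Beyond adaptivity: collapse on a fixed stream

Every unbiased protected law on the simplex has Loewner factor at most one (Wang and Li, 2026, Proposition 1(c)). For samplers, no number of spare slots improves this bound uniformly in $d$.

**Theorem 3 (Collapse of the curve).** *Fix $M\ge1$ and $\varepsilon>0$. For all sufficiently large $d$ there is a fixed stream with the following property. If a sampler with $d+M$ slots satisfies $\operatorname{Cov}(Q)\preceq c\,C_{p\mid A}$ on this stream, then $c\ge1-\varepsilon$. This holds even if the sampler knows the whole stream in advance.*

On the same instance the offline law has factor at most $1/M$. The theorem follows at once from Proposition 1 and the next two statements, which are proved in Appendices C and D.

**Lemma 6 (Gaussian barrier).** *For every $r$ and $\varepsilon>0$, some population has a barrier of index $r$ with $U(p^0)\ge(1-\varepsilon)V$.*

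**Proposition 7 (Forcing by a fixed stream).** *Let $U$ be a barrier of index $2M$ and let $\varepsilon>0$. For all large $d$ there is a fixed stream on which every sampler has $\mathbb E\operatorname{err}\ge U(p^0)/V-\varepsilon$.*

*Proof idea.* The stream releases the directions suited to every possible state, and linear inequalities switch off the unsuitable ones. Such inequalities can only impose ranges that are concave in the state, whereas a switch needs a bump function. However, earlier evictions confine the sampler to a tiny face of the feasible polytope. On that face, a bump function nearly equals the concave envelope of its values at the vertices.

## 6 Related work and conclusion

The unprotected offline coefficient is also due to Zhang (2026), and Neumayer et al. (2026) give related offline bounds for positive quadrature. Exact moments can be maintained in a stream by repeated pruning (Jubran et al., 2019; Bělík et al., 2025). Balanced sampling (Deville and Tillé, 2004) was extended to streams by Tillé (2019). Our adaptive model follows Ben-Eliezer and Yogev (2020).

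Several tools have earlier sources. Bounding a covariance by a diagonal matrix through a dimension count comes from sub-isotropic rounding (Bansal and Garg, 2017; Bansal, 2019), and Lemma 2 is a weight-dependent form of that idea. Choosing each direction orthogonal to the current error is the classical strategy in balancing games (Spencer, 1977). Our barriers are strict subsolutions of a Hessian eigenvalue equation, of the kind that Blanc and Rossi (2019) connect to games. The tilts in Lemma 6 are those of stochastic localization (Eldan, 2013).

The offline curve extends to reservoirs, within a constant, when the protected statistics fill at most a fixed fraction of the slots. Beyond that range, adaptive streams cost a logarithm, until the factor reaches a constant. Theorem 3 is qualitative, since its proof uses a very large $d$. We do not determine the rate in $d$ for fixed streams, or whether randomized reservoirs that violate (R4) can avoid the collapse there. We also make no claim about the running time of the step in Lemma 2.

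## A Proof of Lemma 4

Let the $x_i$ be independent standard Gaussian vectors projected onto the ball of radius $\sqrt N$. The projection is 1-Lipschitz. Since $\mathbb E(\chi_N^2-N)_+\le\sqrt N$, we have $\mathbb Ex_ix_i^\top=\sigma I$ with $0\le1-\sigma\le N^{-1/2}$.

For an $s$-set $J$, put $G_J=s^{-1}\sum_{i\in J}x_ix_i^\top$ and $Y_J=\operatorname{tr}(I-G_J)_+$. From $\mathbb E\|G_J-\sigma I\|_F^2\le N^2/s$ we obtain $\mathbb EY_J\le\sqrt N+N\sqrt{N/s}$.

Now $Y_J$ is the sum of $(1-t^2/s)_+$ over the $N$ singular values $t$ of $[x_i]_{i\in J}$. The vector of singular values is 1-Lipschitz in Frobenius norm. So $Y_J$ is $2\sqrt{N/s}$-Lipschitz in the Gaussian vectors. An $L$-Lipschitz function of a standard Gaussian is subgaussian with variance proxy $L^2$ (Boucheron et al., 2013, Theorem 5.5). There are at most $(en/s)^s$ sets $J$, and hence

$$\frac1N\,\mathbb E\max_JY_J\le\frac1{\sqrt N}+\sqrt{\frac Ns}+\sqrt{\frac{8\log(en/s)}N}\le\sqrt{\frac Ns}+4\sqrt{\frac{\log(en/s)}N}\le\delta^2.$$

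Fix an outcome with $\max_JY_J\le\delta^2N$. Every allowed $w$ is a mixture of uniform vectors on $s$-sets, and $G\mapsto\operatorname{tr}(I-G)_+$ is convex. So $\operatorname{tr}(I-\sum_iw_ix_ix_i^\top)_+\le\delta^2N$, and at most $\delta N$ eigenvalues are at most $1-\delta$. ∎

## B Proof of Theorem 2(a)

Put $N=2^{12}M$ and $s=64N$.

**Few statistics.** If $d<8s$, then $\Lambda=O(1/M)$, and the anchor instance of Wang and Li suffices. Send $d$ anchors. Then spread the remaining weight $\pi\ge1/2$ equally over $2M$ copies of the last basis item, with orthonormal responses. At most $M$ copies survive, with total weight $\pi$. By Cauchy–Schwarz the squared error is at least $\pi^2/(2M)$, so $\operatorname{err}\ge1/(4M)$.

**The stream.** Assume $d\ge8s$, put $n=\min\{d,8^Ms\}$, and take $X$ from Lemma 4 with $\delta=1/2$. Let $p^0$ be uniform. The main items have weights $\frac34p^0$ and responses $\tilde X=X-Xp^0\mathbf 1^\top$. The anchors have total weight $1/8$.

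We then send *controls* of weight $\omega=1/(16n)$ and feature $p^0-Lv_t/\omega$. Here $L$ is large, and $v_t\in\mathbb R^n$ is a unit vector with $\mathbf 1^\top v_t=0$. Write the stored weight of control $t$ as $\omega(1+z_t/L)$. By (R2), the main weights are

$$u=\lambda p^0+\sum_tz_tv_t,\qquad\lambda=\mathbf 1^\top u=\frac34-\frac\omega L\sum_tz_t. \tag{3}$$

The squared error is $\|\tilde Xu\|^2$, and the denominator of $\operatorname{err}$ is at most $N$. Let $S$ be the set of stored main items. We finish the stream as soon as $|S|\le s$ or a control is evicted.

**The invariant.** After $t$ controls, let $E_t=\operatorname{span}(p^0,v_1,\dots,v_t)\cap\mathbb R^S$. This space contains $u$. Define quadratic forms

$$B_j(y)=\|\tilde Xy\|^2-\frac j2\|y\|^2-b_j(\mathbf 1^\top y)^2,\qquad b_j=-1+\frac12\sum_{i=j}^{n-1}\frac1i.$$

We maintain three properties, all of which hold at $t=0$.

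1. The vectors $p^0,v_1,\dots,v_t$ are independent, and $\dim E_t=t+1-(n-|S|)$.
2. Any $\dim E_t$ of the functionals $y_i$ ($i\in S$) and $\mathbf 1^\top y$ are independent on $E_t$.
3. $B_j$ is positive definite on $E_t$ for $j=\max\{|S|,s\}$.

By (3) and independence, $u\neq0$, so $E_t\ne0$. If no control has been evicted, (R1) gives $n-|S|\ge t+1-M$. Thus $\dim E_t\le M$, and at most $n$ controls are ever sent.

Suppose the stream continues, so that $j=|S|>s$. On $\mathbb R^S\cap\ker\mathbf 1^\top$, the form $B_j$ equals $\|Xy\|^2-\frac j2\|y\|^2$. By Lemma 4, $B_j$ has at least $N/2-1\ge M+2$ positive eigenvalues on $\mathbb R^S$. By Sylvester's law of inertia, $E_t$ extends to a subspace of $\mathbb R^S$ of dimension $\dim E_t+2$ on which $B_j$ is positive definite. In this subspace choose a unit vector $v$ orthogonal to $E_t$ and to $\mathbf 1$.

The vectors whose addition to $E_t$ would violate property 2 lie in finitely many hyperplanes of $\mathbb R^S$. Each is the sum of $E_t$ and the common kernel of $\dim E_t+1$ of the functionals. None of them is $\ker\mathbf 1^\top$, because $\mathbf 1^\top$ does not vanish on $E_t$. So we can perturb $v$ within $\ker\mathbf 1^\top$ to a unit vector $v_{t+1}$ that avoids them. Take the perturbation so small that $B_j$ is positive definite on $E_t+\mathbb Rv_{t+1}$ and the projection of $v_{t+1}$ onto $E_t$ has norm at most $1/2$.

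Since $v_{t+1}\in\mathbb R^S\setminus E_t$, independence persists. Each eviction of a main item lowers the dimension by exactly one and preserves property 2. It also preserves property 3, because $B_{j-1}(y)\ge B_j(y)$ whenever $|\operatorname{supp}y|\le j-1$, by Cauchy–Schwarz.

**The final error.** Let $\zeta=\max_t|z_t|$ at the end. If $\zeta<L$, no control was evicted. Then $|S|\le s$ and $\lambda\ge1/2$. Property 3 and $\|u\|^2\ge\lambda^2/s$ give

$$\|\tilde Xu\|^2\ge\frac{\lambda^2}2\Big(\log\frac ns-1\Big)\ge\frac1{16}\log\frac ns.$$

Suppose instead that $\zeta\ge L$. The partial sum $u_t=\lambda p^0+\sum_{i\le t}z_iv_i$ lies in $E_t$, because $u$ and all later directions vanish on the items evicted by time $t$. Hence $\|u_{t+1}\|^2\ge\frac12(\|u_t\|^2+z_{t+1}^2)$, which yields $\|u\|^2\ge2^{-n}\zeta^2$. Also $|\lambda|\le\zeta/L$ by (3). For large $L$, property 3 gives

$$\|\tilde Xu\|^2\ge\tfrac12\|u\|^2-\lambda^2\ge2^{-n-1}L^2-1\ge\log(n/s).$$

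In both cases $\operatorname{err}\ge\log(n/s)/(16N)$. Finally, $d\ge8s$ implies $4m/M\le(d/s)^8$, so $\log(n/s)\ge M\Lambda/8$. ∎

## C Proof of Lemma 6

Assume $\varepsilon<1$. Take $N$ large, and put $N'=N-r$ and $\sigma_0=\varepsilon/2$. The ball $\mathcal B\subset\mathbb R^N$ of radius $\sqrt N$ has standard Gaussian measure at least $0.4$. Consider the functions

$$\varphi(x)=\eta^\top x-\frac{1-\sigma}{2\sigma}\|\Pi(x-\eta)\|^2,$$

where $\eta\in\mathcal B$, $\sigma\in[\sigma_0,1]$, and $\Pi$ is an orthogonal projection of rank $N'$. They are uniformly Lipschitz on $\mathcal B$, and the Gaussian mean of $e^\varphi$ is $e^{\|\eta\|^2/2}\sigma^{N'/2}$. Take a fine symmetric discretization of the Gaussian conditioned on $\mathcal B$. It is a population with $Xp^0=0$, $V\le N$, and

$$\sum_ip_i^0e^{\varphi(x_i)}\le3e^{\|\eta\|^2/2}\sigma^{N'/2}\qquad\text{for all these }\varphi.$$

For $q\in\Delta_n$, let $\eta$ and $\Sigma$ be the mean and covariance of the $x_i$ under $q$. Put $K=2\operatorname{KL}(q\|p^0)-\|\eta\|^2$ and $I(\sigma)=\sigma-1-\log\sigma$. We use the variational inequality $\operatorname{KL}(q\|p^0)\ge\mathbb E_q\varphi-\log\mathbb E_{p^0}e^\varphi$. With $\sigma=1$, it gives $K\ge-2\log3$ for all $q$. If $\Sigma$ has $N'$ eigenvalues at most $\sigma\in[\sigma_0,1]$, let $\Pi$ project onto their eigenvectors. The inequality then gives

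$$K\ge N'I(\sigma)-2\log3. \tag{4}$$

Define $\kappa(q)\in(0,1)$ by $N'I(\kappa)=K+3$, and set

$$U=f+N'(\kappa-\sigma_0)+\tau\sum_ip_i^0\log(q_i/p_i^0).$$

The last sum is nonpositive and tends to $-\infty$ at the boundary. So $\mathcal R$ is compact and lies in $\{q\in\Delta_n:\kappa\ge\sigma_0\}$. On this latter set, (4) and $3>2\log3$ show that at least $r+1$ eigenvalues of $\Sigma$ exceed $\kappa$. The set is compact, so they exceed $\kappa+\xi$ for some $\xi>0$ independent of $q$ and $\tau$.

Take $\theta$ in their eigenspace and put $v_i=q_i(x_i-\eta)^\top\theta$. Then $\mathbf 1^\top v=0$, $Xv=\Sigma\theta$, and $\nabla^2K[v,v]=2\theta^\top(\Sigma-\Sigma^2)\theta$. The condition $\nabla K^\top v=0$ leaves at least $r$ dimensions. Since $I'(\kappa)=-(1-\kappa)/\kappa$, on this subspace

$$\nabla^2U[v,v]\ge\frac2{1-\kappa}\,\theta^\top(\Sigma^2-\kappa\Sigma)\theta-4N\tau\|\theta\|^2\ge(2\sigma_0\xi-4N\tau)\|\theta\|^2.$$

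So $U$ is a barrier of index $r$ for small $\tau$. At $p^0$ we have $K=0$, so $\kappa(p^0)\to1$ as $N\to\infty$. Thus $U(p^0)=N'(\kappa(p^0)-\sigma_0)\ge(1-\varepsilon)N$ for large $N$. ∎

## D Proof of Proposition 7

Assume $U(p^0)>0$. Balls are closed and lie in the hyperplane $\mathbf 1^\top q=1$. Implied constants depend only on the population, $U$ and $M$.

**Cells and scales.** By compactness there are $\varrho>0$ and $c_1,\dots,c_J\in\mathcal R$ with two properties. The balls $B(c_j,\varrho)$ cover $\mathcal R$. Each $B(c_j,3\varrho)$ lies in $\Delta_n^\circ$, and throughout it the Hessian of $U$ is positive definite on one fixed subspace $L_j\subseteq\ker\mathbf 1^\top$ of dimension $2M$.

Fix an orthonormal basis of each $L_j$. Let $\chi_j$ be a $1/\varrho$-Lipschitz function with values in $[0,1]$, equal to one on $B(c_j,2\varrho)$ and zero outside $B(c_j,3\varrho)$.

Let $\delta>0$ be small. There are $S=J\lceil\delta^{-5/2}\rceil$ *stages*, and stage $s$ uses the cell $j\equiv s\pmod J$. It consists of $T_s$ *batches*. A batch has one variable $z_t$ for each basis vector $u$ of $L_j$, with direction $v_t=h_su$. Set

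$$h_s=\frac{\delta}{\sqrt{T_s}},\qquad\xi_s=\frac1{16MT_s},\qquad D_s=5Mh_s,\qquad D_0=0.$$

Choose $T_S,T_{S-1},\dots,T_1$, in this order, so large that

$$D_s\le\delta^3,\qquad D_{s-1}\le\min\{h_s/8,\ \varrho\xi_s/2\}.$$

Write $q(z)=p^0+\sum_tz_tv_t$.

**The polytope.** We define a polytope $P_s$ in the variables of the first $s$ stages, starting from a point $P_0$. For $z\in P_{s-1}$, let

$$\ell_s(z)=\max\big\{\mathbb E\chi_j(q(Z)):\ Z\text{ a random vertex of }P_{s-1},\ \mathbb EZ=z\big\}.$$

This function takes values in $[0,1]$, and it is a minimum of finitely many affine functions $\ell_{s,i}$. To obtain $P_s$, add the *rows*

$$\ell_{s,i}(z)+\beta\pm z_t\ge0$$

for every variable $z_t$ of stage $s$, every $i$ and both signs.

Each row has its own $\beta\in(0,\xi_s/2)$. Choose these one at a time, avoiding finitely many values, so that any rows with a common zero have independent gradients. The origin lies in $P_S$. On $P_S$ we have $|z_t|\le2$, and the rows of $z_t$ are positive whenever $z_t=0$.

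**The stream.** The basis items are the $n$ main items, one item for each row, one *ballast* item, and any number of anchors. Fix $\pi<1$ close to one and a small $\omega>0$. Define an affine vector $y(z)$ indexed by the basis items. Its main entries are $\pi q(z)$, its entry for a row $b$ is $\omega b(z)$, and its anchor entries are $\omega$. Its ballast entry is determined by

$$\mathbf 1^\top y(z)+\omega\sum_t(3+z_t)=1.$$

For small $\omega$ the ballast entry is positive on $P_S$.

Send the basis items with weights $y(0)$. Then, for each variable in order, send an item of weight $3\omega$ and feature $-\omega^{-1}\partial y/\partial z_t$. The coordinates of this feature sum to one. Write the stored weight of the item as $\omega(3+z_t)$, and put $z_t=0$ before it arrives.

By (R2), the basis items carry the weights $y(z)$. By (R3), $z\in P_S$, so only main items and rows can be evicted. By (R4), $z$ is a martingale.

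**Little freedom remains.** Suppose that $t$ variables have arrived, the last one in stage $s$, and that no main item has been evicted. By (R1), at least $t-M+1$ rows have been evicted, and they vanish from now on. They belong to variables that have arrived, so they cut out an affine subspace of $\mathbb R^t$ of dimension below $M$.

Call an arrived variable of stage $s$ *closed* if one of its rows has been evicted, and *open* otherwise. An open variable occurs in no evicted row. Hence fewer than $M$ variables are open.

Let $F_s$ be the face of $P_s$ defined by the rows evicted by the end of stage $s$. We show by induction that $q(F_s)$ has diameter at most $D_s$. During stage $s$, the older variables stay in $F_{s-1}$. Let $\chi$ be the value of $\chi_j(q)$ at the start of the stage. A point of $F_{s-1}$ can be a mixture only of vertices of $F_{s-1}$, so $|\ell_s-\chi|\le D_{s-1}/\varrho\le\xi_s/2$ on this face. At every point compatible with the evictions so far, the variables of stage $s$ therefore satisfy

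$$|z_t|\le\chi+\xi_s,\qquad\text{and}\qquad|z_t-\epsilon_t\chi|\le\xi_s\ \text{ if }z_t\text{ is closed}, \tag{5}$$

where the sign $\epsilon_t$ is fixed by the evicted row.

Thus older stages can still change $q$ by at most $h_s/8$. Closed variables can change it by at most $2MT_s\cdot2\xi_sh_s=h_s/4$. Open variables, together with the next arrival in the stage, can change it by at most $4Mh_s$. The total is at most $D_s$. This completes the induction, and it shows that each arrival in stage $s$ moves $q$ by at most $D_s$.

Let $\sigma$ be the first time at which $q\notin\mathcal R$, with $\sigma=\infty$ if there is none. For small $\delta$, the point $q$ stays in the balls $B(c_j,2\varrho)$ up to and including time $\sigma$. So no main item is evicted by then, and the preceding bounds apply. Stop the martingale $q$ at $\sigma$, and let $q_s$ be its value after stage $s$.

**The sampler leaves $\mathcal R$.** Call a stage *active* if $\chi=1$ and it ends before $\sigma$. Consider a batch of an active stage. Fewer than $M$ variables are open at its start, and fewer than $M$ at its end. So some basis vector $u$ of $L_j$ is the direction of none of them.

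By (5), the batch's own variable moves $q$ along $u$ by at least $(1-\xi_s)h_s$. All other variables move it along $u$ by at most $3h_s/8$. The batch increment thus has norm at least $h_s/2$, and the stage contributes at least $\delta^2/4$ to the sum of squared batch increments.

Martingale increments are orthogonal, and the simplex has squared diameter $2$. So the expected number of active stages is at most $8/\delta^2$. For the same reason, the expected number of stages with $\|q_s-q_{s-1}\|>\varrho/J$ is $O(1)$.

If $\sigma=\infty$, every cycle of $J$ stages contains a stage of one of these two kinds. Indeed, the cycle starts in some $B(c_j,\varrho)$. Without a long move, $q$ is still in $B(c_j,2\varrho)$ when the stage of cell $j$ begins. There are $\lceil\delta^{-5/2}\rceil$ cycles, so $\Pr(\sigma=\infty)=O(\sqrt\delta)$.

**The barrier is preserved.** The increment $Y=q_s-q_{s-1}$ is a sum of $2MT_s$ martingale increments of norm at most $5Mh_s$. Azuma's inequality in each coordinate gives $\mathbb E\|Y\|^3=O(\delta^3)$.

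If the martingale stopped before stage $s$, then $Y=0$. Otherwise, if $\chi=0$, then $\|Y\|\le\delta^3$ by (5). If $\chi>0$, then $q_{s-1}\in B(c_j,3\varrho)$ and $Y$ is within $D_{s-1}\le\delta^3$ of $L_j$. In every case $\nabla^2U(q_{s-1})[Y,Y]\ge-O(\delta^3)$.

The conditional mean of $Y$ is zero. Taylor's formula on the convex hull of the balls therefore gives $\mathbb EU(q_s)\ge\mathbb EU(q_{s-1})-O(\delta^3)$. Summing over the stages,

$$\mathbb EU(q_S)\ge U(p^0)-O(\sqrt\delta).$$

On $\{\sigma<\infty\}$ we have $f(q_S)>U(q_S)$. Hence $\mathbb Ef(q_S)\ge U(p^0)-O(\sqrt\delta)$. Since $f$ is convex, the same bound holds for the final value $q$ of the unstopped martingale. Finally, $\operatorname{err}=\pi f(q)/V$, and the claim follows by taking $\delta$ small and $\pi$ close to one. ∎
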